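# Text2Data Revisited: A Short Proof of the Generalization Bound for Constrained Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

When text labels are scarce, a diffusion model can be pretrained without them and then finetuned under a constraint that protects what it has learned. The main theorem of Text2Data (Wang et al. 2024) says that a relaxed empirical form of this constraint keeps every truly feasible parameter and yields a nearly optimal, nearly feasible model. Its proof passes through the theory of sub-exponential random variables. We give a short, self-contained proof from one Gaussian integral and one Taylor expansion. The statement needs a correction: a square was dropped in deriving its confidence radius, and we show that the theorem is false with the printed radius. Under the original hypotheses, we prove all three conclusions with exactly the radius obtained by restoring that square. Vector-valued data require an additional factor equal to the dimension, which we show is necessary.

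## Introduction

Text-controlled generation depends on paired data, which are expensive in domains such as molecules, motion and time series. Wang et al. (2024) address this by learning an unconditional diffusion model from all available examples. They then minimize the conditional loss on the labeled examples while requiring the unconditional loss to stay near its pretrained value.

Both sides of this constraint are estimated from samples, so noise alone can exclude a good parameter. The main theorem of Wang et al. (their Theorem 0.2) specifies how far to relax the constraint to prevent this, and bounds the cost of doing so.

Their proof, the only one we know, treats the denoising residual as sub-Gaussian. It then cites a lemma to make the squared residual sub-exponential, cites Bernstein's inequality, and inverts the resulting tail bound. This route leaves the analytic work to the two citations, and it has three gaps. The variance assigned to the residual would be justified by independence of the prediction and the noise, but the prediction is computed from that noise. A parameter in Bernstein's inequality is left unsquared. Finally, three events are each allowed the entire failure probability $\delta$.

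We work directly with the loss, in two steps. **(1) Dominating the loss of one example.** Cauchy–Schwarz bounds the loss by a quantity with one explicit exponential moment, however the prediction depends on the noise. **(2) Expanding about a fixed constant.** A Taylor expansion turns that moment into a bound on either tail, with enough room to cover all three losses together. This paper provides:

- A short proof of the three conclusions that uses no theory of sub-exponential variables and cites no concentration inequality.
- The corrected radius of the original argument, with the same constant and with joint probability $1-\delta$.
- A Gaussian counterexample to the printed radius, and two ranges in which that radius is valid.

## Related works

### Learning under estimated constraints

Replacing an expected-value constraint by a sample average is classical in stochastic programming (Wang and Ahmed 2008; Oliveira and Thompson 2017). Uniform convergence has also been used to prove generalization for lexicographic and multi-objective learning (Diana et al. 2021; Súkeník and Lampert 2022). Once the empirical losses are uniformly accurate, the conclusions considered here take one line each. We keep that final comparison from Wang et al. (2024). Our simplification concerns the concentration argument before it.

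### Concentration of squared sub-Gaussian variables

Wang et al. rely on a lemma of Honorio and Jaakkola (2014) about the centered square of a sub-Gaussian variable. The usual proof of such a lemma bounds every moment through the Gamma function and then sums a series (see Rigollet and Hütter 2023, Chapter 1).

The devices we use instead are also known. Linearizing a square with an auxiliary Gaussian is standard (Wainwright 2019, proof of Theorem 2.6). Leskelä and Zhukov (2025) record the resulting constant $3/8$ and show that it is sharp. Expanding the exponential before centering is familiar from Boucheron, Lugosi and Massart (2013, Section 2.8). Pinelis (2022) derives Bernstein-type bounds from the function $e^x-1-x$ without intermediate moment estimates, and our Lemma 2 is an elementary bound of that kind. Our contribution is to combine these devices with a pointwise bound on the diffusion loss, which shortens the proof and closes its gaps.

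## Problem formulation

Let $\mathcal D$ contain $N$ independent examples $\mathbf x\in\mathbb R^d$ with law $p_{\mathcal D}$. Let $\mathcal D_p$ contain $N_p\le N$ independent labeled examples $(\mathbf x,\mathbf c)$ with law $p_{\mathcal D_p}$. The two samples may overlap. The diffused example is

$$
\mathbf x^{(t)}=\sqrt{\bar\alpha_t}\,\mathbf x+\sqrt{1-\bar\alpha_t}\,\eta,\qquad 0<\bar\alpha_t<1,
$$

where $t$ is uniform on $\{1,\dots,T\}$ and $\eta\sim\mathcal N(0,I_d)$. These are independent of each other and of the data.

A parameter $\theta\in\Theta$ defines noise predictors $f_\theta(\mathbf x^{(t)},t)$ and $f_\theta(\mathbf x^{(t)},\mathbf c,t)$, denoted $\boldsymbol\epsilon_\theta$ by Wang et al. If $f$ is either predictor and $z$ is an example, its loss is

$$
\ell(z)=\mathbb E\big[\|f-\eta\|^2\,\big|\,z\big]. \tag{1}
$$

For the unconditional predictor, $\mathcal L_1(\theta)$ and $\mathcal L_1'(\theta)$ are the means of (1) under $p_{\mathcal D}$ and $p_{\mathcal D_p}$. For the conditional predictor, $\mathcal L_2(\theta)$ is the mean under $p_{\mathcal D_p}$. The corresponding sample averages $\hat{\mathcal L}_1,\hat{\mathcal L}_1',\hat{\mathcal L}_2$ have $N,N_p,N_p$ terms. Appendix B covers two other sampling conventions.

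## Methods

### Population and empirical objectives

The population problem is

$$
\theta^*\in\arg\min_{\theta\in\Theta^*}\mathcal L_2(\theta),\qquad
\Theta^*=\{\theta\in\Theta:\mathcal L_1'(\theta)\le\xi\},\qquad
\xi=\min_{\Theta}\mathcal L_1 .
$$

As in the original theorem, it is assumed to have a solution. The empirical problem with relaxation $\epsilon$ is

$$
\hat\theta^*\in\arg\min_{\theta\in\hat\Theta^*}\hat{\mathcal L}_2(\theta),\qquad
\hat\Theta^*=\{\theta\in\Theta:\hat{\mathcal L}_1'(\theta)\le\hat\xi+\epsilon\},\qquad
\hat\xi=\min_{\Theta}\hat{\mathcal L}_1 .
$$

The statement of Wang et al. defines $\hat\theta^*$ by reference to the unrelaxed problem. Their proof minimizes over the relaxed set and uses a single $\Theta$ throughout, and we follow their proof on both points.

### Generalization bound for the relaxed constraint

**Definition (Sub-Gaussian variable).** A centered real random variable $X$ is *sub-Gaussian with variance $\sigma^2$* when $\mathbb Ee^{sX}\le e^{\sigma^2s^2/2}$ for all real $s$.

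The original definition and calculations are scalar, which is the case $d=1$. For general $d$ we impose the condition on each coordinate and allow any dependence between coordinates. We write $\vee$ for maximum and $\wedge$ for minimum.

**Theorem 1.** *Let $\Theta$ be finite, $\sigma>0$ and $0<\delta<1$. Suppose that, for every $\theta$ and $t$, each coordinate of the predictor in each of the three losses is sub-Gaussian with variance $\sigma^2$. Put $\tilde\sigma^2=\sigma^2+1$ and $u=\log|\Theta|+\log(2/\delta)$. Choose any numbers*

$$
\epsilon_n\ \ge\ 8d\,\tilde\sigma^2\left(\sqrt{\frac un}\vee\frac un\right),\qquad n\in\{N,N_p\}, \tag{2}
$$

*and let $\epsilon=\epsilon_N+\epsilon_{N_p}$. With probability at least $1-\delta$, the following hold simultaneously, for every choice of $\hat\theta^*$:*

1. $\Theta^*\subseteq\hat\Theta^*$.
2. $\mathcal L_2(\hat\theta^*)\le\mathcal L_2(\theta^*)+2\epsilon_{N_p}$.
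3. $\mathcal L_1'(\hat\theta^*)\le\xi+2\epsilon_{N_p}+2\epsilon_N$.

Appendix A contains the whole proof. Its starting point is the Cauchy–Schwarz inequality

$$
\|f-\eta\|^2\le(\sigma^2+1)\left(\frac{\|f\|^2}{\sigma^2}+\|\eta\|^2\right). \tag{3}
$$

This produces the factor $\tilde\sigma^2$ without any independence. The average in (1) then turns $\|\eta\|^2$ into the constant $d$. Only the predictor remains, and the hypothesis applies to it directly.

## Comparisons

### Comparisons on the argument

| Step | Wang et al. (2024) | This paper |
|---|---|---|
| Residual | Sub-Gaussian rule for a difference | Pointwise inequality (3) |
| Square | Sub-exponential variables and a cited lemma on the centered moment generating function | One Gaussian integral |
| Tails | Cited Bernstein inequality, inverted in two regimes | Taylor expansion and Markov's inequality at one explicit value |
| Failure probability accounted for | $3\delta$ | $\delta$ |

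### Comparisons on the radius

The radius printed by Wang et al. is

$$
\epsilon_n^{\mathrm{pr}}=\sqrt{\frac{C\tilde\sigma^2u}{n}}\ \vee\ \frac{C\tilde\sigma^2u}{n},\qquad C=8\sqrt2 .
$$

They apply Bernstein's inequality with sub-exponential parameters $(\nu,\beta)=(4\sqrt2\,\tilde\sigma^2,\,4\tilde\sigma^2)$. At deviation $r$, the exponent in that inequality is

$$
\frac{nr^2}{2\nu^2}\wedge\frac{nr}{2\beta}=\frac{nr^2}{64\tilde\sigma^4}\wedge\frac{nr}{8\tilde\sigma^2}.
$$

Their calculation has $2\nu$ in place of $2\nu^2$. Setting the correct exponent equal to $u$ gives exactly the right side of (2) with $d=1$. So Theorem 1 gives up nothing to the original argument with the square restored, even if its other two gaps are overlooked.

Some correction is unavoidable. Proposition 3 in Appendix B shows that the printed statement is false for $d=1$ and every $\sigma\ge2$, and also for $\sigma=1$ and every $d\ge3$. It further shows that, for $\sigma\ge1$, the coefficient of $\sqrt{u/n}$ in (2) is optimal within a factor of eight.

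For $d=1$, Appendix B also recovers the printed radius whenever $\sigma\le1/6$ or $N\le2u$. We do not decide whether it is valid at all sample sizes when $1/6<\sigma<2$.

## Conclusion

The three guarantees for constrained finetuning follow from a pointwise bound on the loss and a single exponential moment of the predictor. The printed confidence radius is too small in general. With its missing square restored and the dimension accounted for, the guarantees hold jointly at the stated confidence level.

## Appendix A. Proof of Theorem 1

We first prove a tail bound and then check that each diffusion loss satisfies its hypothesis.

**Lemma 2.** *Let $\ell$ and $W\ge0$ be random variables such that, for constants $b$ and $K>0$,*

$$
|\ell-b|\le K(1\vee W),\qquad \mathbb Ee^{3W/8}\le2. \tag{4}
$$

*Let $\hat\ell$ be the average of $n$ independent copies of $\ell$. Let $u>0$ and $m=\sqrt{u/n}\vee(u/n)$. Then, for either sign,*

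$$
\mathbb P\big(\pm(\hat\ell-\mathbb E\ell)>8Km\big)\le e^{-9u/5}.
$$

*Proof.* Put $Y=\pm3(\ell-b)/(8K)$ and $w=3W/8$, so that $|Y|\le\frac38\vee w$. For $0\le s\le1$,

$$
e^{sY}-1-sY\le s^2\sum_{k\ge2}\frac{(3/8)^k+w^k}{k!}\le s^2\left(\tfrac15+e^w-1\right),
$$

because $\sum_{k\ge2}(3/8)^k/k!\le(3/8)^2<\frac15$. Taking expectations gives

$$
\mathbb Ee^{sY}\le1+s\,\mathbb EY+\tfrac65s^2\le\exp\left(s\,\mathbb EY+\tfrac65s^2\right).
$$

Choose $s=1\wedge\sqrt{u/n}$, so that $nsm=u$ and $ns^2\le u$. The event in question is $\sum_{i=1}^n(Y_i-\mathbb EY)>3nm$. By independence and Markov's inequality, its probability is at most $\exp(-3nsm+\frac65ns^2)\le e^{-9u/5}$. ∎

*Proof of Theorem 1.* Fix $\theta$ and one of the three losses, with predictor $f$. Set

$$
W=\mathbb E\left[\frac{\|f\|^2}{d\sigma^2}\,\middle|\,z\right],\qquad b=K=d\tilde\sigma^2 .
$$

Averaging (3) over $t$ and $\eta$ gives $0\le\ell\le K(W+1)$, which implies the first condition in (4).

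For the second, let $X$ be a coordinate of $f/\sigma$ at a fixed $t$, and let $G\sim\mathcal N(0,1)$ be independent of $X$. Integrating in the two possible orders gives

$$
\mathbb Ee^{3X^2/8}=\mathbb Ee^{(\sqrt3/2)GX}\le\mathbb Ee^{3G^2/8}=\left(1-\tfrac34\right)^{-1/2}=2. \tag{5}
$$

Since $W$ is an average of conditional expectations of such squares $X^2$, Jensen's inequality gives $\mathbb Ee^{3W/8}\le2$. Thus Lemma 2 applies, and $8Km\le\epsilon_n$ by (2).

Suppose $|\Theta|\ge2$, so that $e^u=2|\Theta|/\delta\ge4$. Take a union bound over the parameters, the three losses and the two signs. Outside an event of probability at most

$$
6|\Theta|e^{-9u/5}=3\delta e^{-4u/5}\le3\cdot4^{-4/5}\,\delta<\delta\qquad(\text{as }3^5<4^4),
$$

we have, throughout $\Theta$,

$$
|\hat{\mathcal L}_1-\mathcal L_1|\le\epsilon_N,\qquad
|\hat{\mathcal L}_1'-\mathcal L_1'|\le\epsilon_{N_p},\qquad
|\hat{\mathcal L}_2-\mathcal L_2|\le\epsilon_{N_p}.
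$$

The first bound gives $|\hat\xi-\xi|\le\epsilon_N$. The three conclusions now follow in order, the second using $\theta^*\in\hat\Theta^*$ from the first:

$$
\begin{aligned}
\hat{\mathcal L}_1'(\theta)&\le\xi+\epsilon_{N_p}\le\hat\xi+\epsilon\qquad\text{for all }\theta\in\Theta^*,\\
\mathcal L_2(\hat\theta^*)&\le\hat{\mathcal L}_2(\hat\theta^*)+\epsilon_{N_p}\le\hat{\mathcal L}_2(\theta^*)+\epsilon_{N_p}\le\mathcal L_2(\theta^*)+2\epsilon_{N_p},\\
\mathcal L_1'(\hat\theta^*)&\le\hat{\mathcal L}_1'(\hat\theta^*)+\epsilon_{N_p}\le\hat\xi+\epsilon+\epsilon_{N_p}\le\xi+2\epsilon_{N_p}+2\epsilon_N .
\end{aligned}
$$

If $|\Theta|=1$, the first line needs only two one-sided bounds, which fail with total probability at most $2e^{-u}=\delta$. When they hold, $\hat\theta^*=\theta^*$, and conclusions 2 and 3 are immediate. ∎

## Appendix B. Additional results

Nothing in this appendix is needed for Theorem 1.

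### Failure of the printed radius

**Proposition 3.** *Fix $d\ge1$, $\sigma>0$ and $0<B<2d\sigma^2$. There exist $\delta\in(0,1)$ and a model with $|\Theta|=1$, satisfying the sub-Gaussian hypothesis of Theorem 1, with the following property. If $\epsilon_n\le B\sqrt{u/n}$ for all large $n$, then conclusion 1 fails with probability greater than $\delta$ whenever $N=N_p^2$ and $N_p$ is large enough.*

*Proof.* Let $\mathbf x=Mg\mathbf 1$, where $g\sim\mathcal N(0,1)$, $M>0$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. Draw $N=n^2$ examples and give the first $N_p=n$ of them a constant label. Let both predictors be

$$
f=\frac{\sigma\,\mathbf x^{(t)}}{\sqrt{\bar\alpha_tM^2+1-\bar\alpha_t}}
=\sigma\left(\sqrt{\kappa_t}\,g\mathbf 1+\sqrt{1-\kappa_t}\,\eta\right),
\qquad
\kappa_t=\frac{\bar\alpha_tM^2}{\bar\alpha_tM^2+1-\bar\alpha_t}.
$$

For each $t$, every coordinate of $f$ is exactly $\mathcal N(0,\sigma^2)$, so the hypothesis holds. Expanding (1) gives

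$$
\ell=ag^2+\text{constant},\qquad a=\frac{d\sigma^2}{T}\sum_{t=1}^T\kappa_t .
$$

Since $a\to d\sigma^2$ as $M\to\infty$, we can fix $M$ so that $B<2a$.

Here $\mathcal L_1'=\mathcal L_1=\xi$, so $\Theta^*=\Theta$. Conclusion 1 therefore fails exactly when $\hat{\mathcal L}_1'-\hat{\mathcal L}_1>\epsilon_n+\epsilon_{n^2}$. By the central limit theorem, $\sqrt n(\hat{\mathcal L}_1'-\xi)$ converges in law to $\mathcal N(0,2a^2)$. The variable $\sqrt n(\hat{\mathcal L}_1-\xi)$ has mean zero and variance $2a^2/n$, so it tends to zero in probability. Hence, with $G\sim\mathcal N(0,1)$,

$$
\liminf_{n\to\infty}\mathbb P(\text{conclusion 1 fails})\ge\mathbb P\left(G>\frac{B\sqrt u}{\sqrt2\,a}\right).
$$

As $u\to\infty$, the right side is $\exp\{-(B^2/(4a^2)+o(1))u\}$. Because $B<2a$, it exceeds $2e^{-u}=\delta$ once $\delta$ is fixed small enough. ∎

On this failure event $\hat\Theta^*$ is empty, so the estimator in conclusions 2 and 3 does not exist.

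For large $n$, the printed radius equals $B\sqrt{u/n}$ with $B^2=8\sqrt2(\sigma^2+1)$. If $\sigma\ge2$, then

$$
B^2\le10\sqrt2\,\sigma^2<16\sigma^2\le4\sigma^4,
$$

so Proposition 3 applies already for $d=1$. If $\sigma=1$ and $d\ge3$, it applies because $B^2=16\sqrt2<4d^2$.

### Ranges in which the printed radius holds

Let $d=1$. If $N\le2u$, then $u/n\ge1/2$ for both sample sizes. Thus $8\sqrt{u/n}\le Cu/n$, and $\epsilon_n^{\mathrm{pr}}$ satisfies (2).

For small $\sigma$, use $2|f\eta|\le f^2/\sigma+\sigma\eta^2$ to obtain

$$
|\ell-1|=\big|\mathbb E[f^2-2f\eta\mid z]\big|\le(\sigma^2+\sigma)W+\sigma\le\sigma(\sigma+2)(1\vee W).
$$

The proof in Appendix A then applies with $b=1$ and $K=\sigma(\sigma+2)$. If $\sigma\le1/6$, then $8K\le26/9<\sqrt C$, so $8Km\le\epsilon_n^{\mathrm{pr}}$. All three conclusions therefore hold with the printed radius, for all $N$, $N_p$ and $\delta$.

### Other sampling conventions

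**Sampled noise.** Suppose each example receives one independent draw of $(t,\eta)$, and its loss is $\|f-\eta\|^2$ instead of the average (1). By Cauchy–Schwarz,

$$
\|f-\eta\|^2\le d(\sigma+1)^2W,\qquad W=\frac{\sigma\|f/\sigma\|^2+\|\eta\|^2}{d(\sigma+1)} .
$$

Given $t$, this $W$ is a convex combination of squares to which (5) applies. So (4) holds with $b=0$ and $K=d(\sigma+1)^2$, and Theorem 1 holds with $(\sigma+1)^2$ in place of $\tilde\sigma^2$. Proposition 3 remains valid, since removing the conditional expectation cannot decrease the variance of the loss.

**Unequal laws.** Suppose the examples in a sample are independent but not identically distributed, and the population law is their average law. This allows $\mathcal D_p\subset\mathcal D$ with different laws for the labeled and unlabeled examples. In Lemma 2, let $Y$ have the average law. The arithmetic–geometric mean inequality gives $\prod_i\mathbb Ee^{sY_i}\le(\mathbb Ee^{sY})^n$, and the rest of the proof is unchanged.
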